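# Universality of partial controllability in network systems with one unilateral input

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a continuous-time linear network cannot change sign, the states that a node subset can reach form a convex cone, and the controllable node subsets form a hereditary family. We show that, once some auxiliary nodes are allowed, these objects are essentially arbitrary. For $d\ge 6$, every nonempty open convex cone of $\mathbb R^d$, with the origin added, is the reachable set of $d$ nodes of a stable network with $2d+1$ nodes and one unilateral input. The number $2d+1$ is optimal: we exhibit a cone that no smaller network generates, whatever the number of inputs. Furthermore, every hereditary family on $d$ nodes is the family of unilaterally controllable subsets of a single-input network with at most $d+6$ nodes, for an open set of weights. It follows that a deterministic procedure that sees the network only through controllability tests needs exponentially many of them to find a nearly largest controllable subset.

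## I. Introduction

Many actuators push in one direction only: a cable pulls, a generator injects power, a drug inhibits a gene. Controllability under such unilateral inputs was characterized in [1], [2], and the placement of unilateral inputs that control a whole network was studied in [3]. When the inputs are too few for that, one settles for a subset of the nodes. Ancona, Lo Iudice, Coppola, De Lellis and Garofalo [4] formulated this partial controllability problem. They observed that a node subset is controllable when the reachable cone projects onto its whole state space, and proposed a heuristic for making such a subset large.

Improving on [4] requires knowing what structure there is to exploit. For unconstrained inputs there is a great deal. The reachable set of a node subset is a subspace, and the controllable subsets are the independent sets of rows of the Kalman matrix, so they form a matroid. For nonnegative inputs, the reachable cone is generated by the impulse response [5]. It need not be polyhedral, and for single-input discrete-time systems polyhedrality is characterized by the spectrum [6], [7]. Some structure survives in special cases: for linear reaction networks with rational eigenvalues, the convex hull of a trajectory has a semidefinite representation [8]. In general, deciding sign and reachability questions for linear systems runs into open problems of number theory [9]–[12]. These works describe special cones or establish the difficulty of deciding a property. To our knowledge, they leave open which cones, and which families of controllable subsets, can occur.

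Here we answer both questions. For $d\ge6$, one unilateral input and $2d+1$ nodes generate every open convex cone of $\mathbb R^d$ (Theorem 1). With $2d$ nodes this is impossible for any number of inputs (Theorem 2). One input and at most $d+6$ nodes generate every hereditary family on $d$ nodes (Theorem 3). On those $d$ nodes, all the families even arise from a single rational network through arbitrarily small changes of one edge weight.

Our construction uses a nonnegative sum of two oscillations whose rare near-zeros expose a smaller term. This mechanism underlies the Diophantine hardness results of [9], [10]. The use of Diophantine approximation to make a finite-parameter analytic family universal is found in Boshernitzan [13], and universality of linear images of cones has been studied for entropy and rank cones [14]. What is needed here is to prescribe all the near-zeros at once, so that the response fills a given cone without ever leaving it, and to do so with the least possible number of states.

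## II. Preliminaries

We write $[d]=\{1,\dots,d\}$, denote the $i$-th standard basis vector by $e_i$, and denote the closure of $U$ by $\overline U$. An *open convex cone* is a nonempty open set closed under addition and under multiplication by positive scalars. It is either the whole space or contained in an open half-space whose boundary passes through the origin. A family $\Delta$ of subsets of $[d]$ is *hereditary* if it contains $\varnothing$ and every subset of each of its members. A matrix is *stable* if its eigenvalues have negative real parts.

Throughout, $\omega_j$ is the square root of the $j$-th prime and $\omega=(\omega_1,\dots,\omega_s)$. The numbers $1,\omega_1,\dots,\omega_s$ are linearly independent over $\mathbb Q$. We use Kronecker's theorem [15, Ch. XXIII]: if $1,a_1,\dots,a_s$ are linearly independent over $\mathbb Q$, then every tail of the sequence $(ja_1,\dots,ja_s)$, $j=1,2,\dots$, is dense modulo $\mathbb Z^s$.

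## III. Problem formulation

As in [4], we consider a network with node set $[n]$ and dynamics
$$
\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}. \tag{1}
$$

**Assumption 1.** The input is piecewise continuous and entrywise nonnegative, and every column of $B$ is one of the vectors $\pm e_i$.

For $S\subseteq[n]$, let $x_S=C_Sx$ collect the states of the nodes in $S$.

**Definition 1.** The *reachable set* $\mathcal R_S$ consists of the values that $x_S$ can take in finite time from $x(0)=0$. The subset $S$ is *unilaterally controllable* if, from every $x(0)$, some input brings $x_S$ to any prescribed value in finite time. The empty set counts as controllable.

Let $\mathcal K_S$ be the closed convex cone generated by the columns of $C_Se^{At}B$, $t\ge0$. The following facts are standard. See [5] for the description of the reachable cone, and [4] for the equivalence between reachability and controllability of a node subset.

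**Lemma 1.** *Under Assumption 1:*

*(i) $\mathcal R_S$ is a convex cone with closure $\mathcal K_S$;*

*(ii) $S$ is unilaterally controllable if and only if $\mathcal K_S=\mathbb R^{|S|}$;*

*(iii) if $m=1$ and $\mathcal K_S$ has nonempty interior, then $\mathcal R_S=\operatorname{int}\mathcal K_S\cup\{0\}$.*

*Proof.* *Statement (i).* The values reachable at time $t_f$ form a convex cone. These cones increase with $t_f$, since the network can wait at the origin. Variation of constants gives $\mathcal R_S\subseteq\mathcal K_S$, and short pulses approximate every generator of $\mathcal K_S$. Being convex, $\mathcal R_S$ then contains $\operatorname{int}\mathcal K_S$.

*Statement (ii).* If $\mathcal K_S=\mathbb R^{|S|}$, all the vectors $\pm e_i$ are reachable at a common time. Every vector is then reachable at that time, so any free response can be compensated. For the converse, take $x(0)=0$.

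*Statement (iii).* Let $z\ne0$ satisfy $z^{\mathrm T}x\ge0$ on $\mathcal K_S$. The function $z^{\mathrm T}C_Se^{At}B$ is analytic, nonnegative and not identically zero, so it is positive almost everywhere. Hence $z^{\mathrm T}x_S(t_f)>0$ unless $u=0$ almost everywhere. Thus a nonzero reachable point lies on no supporting hyperplane of $\mathcal K_S$. ∎

If $\mathcal K_S$ has empty interior, then along trajectories from the origin some nodes of $S$ are fixed linear combinations of the others and can be discarded. Open convex cones are therefore the natural candidates for reachable sets, and we ask two questions.

1. What is the least $n^\star(d)$, if any, such that every open convex cone $U\subseteq\mathbb R^d$ satisfies $\mathcal K_{[d]}=\overline U$ in some network with at most $n^\star(d)$ nodes?
2. Which hereditary families are the families of unilaterally controllable subsets of a network?

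Replacing $A$ with $A-I$ multiplies the impulse response by $e^{-t}$ and changes no cone $\mathcal K_S$. We use this to make our networks stable.

**Remark 1.** Theorem 1 of [4] describes the reachable cone as the positive span of finitely many vectors obtained from the eigenvectors of $A$. This does not hold in general, and we do not use it. For example, take
$$
\dot x_1=-x_1+u,\qquad \dot x_2=x_1-2x_2,\qquad \dot x_3=x_2-3x_3 .
$$
The impulse response is $e^{-t}(1,r,r^2/2)$ with $r=1-e^{-t}$. It generates the cone over an arc of a parabola, which has infinitely many extreme rays.

## IV. A network with one tunable weight

Fix $s\ge1$, $\alpha\ge1$, and vectors $g_1,h_1,\dots,g_s,h_s$ that span $\mathbb R^d$. For $\psi\in\mathbb R^s$, define
$$
G(\psi)=\sum_{j=1}^s\big(g_j\cos\psi_j+h_j\,\omega_j\sin\psi_j\big),\qquad v=-G(0).
$$
For a parameter $\theta\in(0,2)$, define
$$
p(t,\theta)=\sin^2t+\cos^2\theta t,\qquad y(t,\theta)=p(t,\theta)\,v+e^{-\alpha t}G(\omega t). \tag{2}
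$$
Then $y(0,\theta)=0$ and $p(t,1)\equiv1$. For large $t$, the vector $y$ points almost along $v$, except when $p$ is exponentially small. We shall use $\theta$ to decide when this happens and how small $p$ becomes. First we realize $y$ on a network.

**Lemma 2.** *Let $n=2s+5$. There is a matrix $\bar A$, independent of $\theta$, such that $A(\theta)=\bar A+4\theta^2e_{n-1}e_n^{\mathrm T}$ satisfies*
$$
C_{[d]}\,e^{A(\theta)t}e_n=y(t,\theta).
$$
*The eigenvalues of $A(\theta)$ are $0$, $\pm2\mathrm i$, $\pm2\theta\mathrm i$ and $-\alpha\pm\omega_j\mathrm i$. If $\alpha$, $g_j$ and $h_j$ are rational, so is $\bar A$.*

*Proof.* Let $\varphi(t)\in\mathbb R^n$ have the entries
$$
1,\ \ \cos2t,\ \ \sin2t,\ \ \big(e^{-\alpha t}\cos\omega_jt,\ \omega_je^{-\alpha t}\sin\omega_jt\big)_{j\in[s]},\ \ 2\theta\sin2\theta t,\ \ \cos2\theta t,
$$
in this order. The vector $\varphi(0)$ does not depend on $\theta$, and $\dot\varphi=J(\theta)\varphi$ for a block diagonal matrix $J(\theta)=\bar J+4\theta^2e_{n-1}e_n^{\mathrm T}$ with the stated eigenvalues. The entries of $\bar J$ are integers or $-\alpha$.

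Since $p=1+(\cos2\theta t-\cos2t)/2$, we can write $y=L\varphi$ with
$$
L=[\,v,\ -v/2,\ 0,\ g_1,\ h_1,\ \dots,\ g_s,\ h_s,\ 0,\ v/2\,].
$$
This matrix has rank $d$, and $L\varphi(0)=Le_{n-1}=0$. Extend its rows to a basis of the $(n-2)$-dimensional space of row vectors annihilating $\varphi(0)$ and $e_{n-1}$. Append the rows $e_{n-1}^{\mathrm T}$ and $e_n^{\mathrm T}$. The resulting matrix $T$ is invertible and satisfies
$$
T\varphi(0)=e_n,\qquad Te_{n-1}=e_{n-1},\qquad e_n^{\mathrm T}T=e_n^{\mathrm T}.
$$
It can be chosen rational when $L$ is. The matrix $A(\theta)=TJ(\theta)T^{-1}$ has all the required properties. ∎

Now fix an open convex cone $U\subseteq\mathbb R^d$ containing $v$, and define the set of *targets*
$$
Z=U\cap\{\rho v+G(\psi):\ \rho>0,\ \psi\in\mathbb R^s\}.
$$
The function $y(t,\theta)/t$ extends continuously to $t=0$, jointly in $(t,\theta)$.

**Definition 2.** A number $\theta\in(0,2)$ is *admissible* if it is a fraction with odd denominator and $y(t,\theta)/t\in U$ for all $t\ge0$.

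The next lemma adds one prescribed excursion to the response while keeping the whole response in $U$.

**Lemma 3.** *Let $\theta^\star$ be admissible, $z\in Z$ and $\varepsilon>0$. There are an admissible $\theta$ and a time $t>0$ such that $|\theta-\theta^\star|<\varepsilon$ and $\|e^{\alpha t}y(t,\theta)-z\|<\varepsilon$.*

*Proof.* Write $z=\rho v+G(\psi)$ with $\rho>0$, and $\theta^\star=a/b$ in lowest terms.

*Step 1: a sufficient condition for staying in $U$.* Put $\kappa=e^{-\alpha\pi/2}$. For integers $k\ge1$, define the window $\mathcal T_k=[\pi k-\pi/2,\pi k+\pi/2]$ and
$$
D_k(\theta)=\operatorname{dist}\big(k\theta,\ \mathbb Z+\tfrac12\big),\qquad
\mu_k(\theta)=\min_{t\in\mathcal T_k}e^{\alpha t}p(t,\theta).
$$
We have $2D_k\le|\cos\pi k\theta|\le\pi D_k$. For $t\in\mathcal T_k$ we also have $|t-\pi k|\le\frac\pi2|\sin t|$. Since $\theta<2$, it follows that
$$
2D_k\le|\cos\theta t|+\pi|\sin t|\le4\sqrt{p(t,\theta)} .
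$$
This inequality, and evaluation at $t=\pi k$, give
$$
\tfrac14\kappa^{1-2k}D_k^2\ \le\ \mu_k\ \le\ \pi^2\kappa^{-2k}D_k^2 . \tag{3}
$$
As $G$ is bounded and $v\in U$, there is $M>\rho$ such that $\rho'v+G(\psi')\in U$ for all $\rho'\ge M$ and all $\psi'$. With $c=2\sqrt{M/\kappa}$, we obtain
$$
D_k(\theta)\ge c\kappa^k\ \Longrightarrow\ \mu_k(\theta)\ge M\ \Longrightarrow\ y(t,\theta)\in U\ \text{ for all }t\in\mathcal T_k. \tag{4}
$$

*Step 2: choice of $\theta$.* The integers $q$ with $b\mid 2aq+1$ form an arithmetic progression of step $b$, because $\gcd(2a,b)=1$. Apply Kronecker's theorem to the numbers $b\omega_j/2$. It gives a sequence of such integers $q\to\infty$ along which $\pi q\omega\to\psi$ modulo $2\pi$. All limits below are taken along this sequence, and all inequalities are claimed for large $q$.

Let $l=(2aq+1)/b$, which is odd and coprime to $q$, and set
$$
\theta_0=\frac l{2q}=\theta^\star+\frac1{2bq}.
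$$
Then $D_q(\theta_0)=0$ and $D_q(\theta_0+c\kappa^q/q)=c\kappa^q$. By (3), (4) and continuity, $\mu_q(\theta_1)=\rho$ at some $\theta_1$ between these two points. Let $\theta$ be an integer multiple of $3^{-q^2}$ nearest to $\theta_1$. It has odd denominator, and $\theta\to\theta^\star$.

Since $|\partial p/\partial\theta|\le t$, the function $\mu_q$ has Lipschitz constant $e^{O(q)}$. Therefore $\mu_q(\theta)\to\rho$. Put $\beta=|\theta-\theta_0|$, so that $D_q(\theta)=q\beta$. The construction and the upper bound in (3) give
$$
\beta\le\kappa^q,\qquad q\beta\ge c'\kappa^q,\qquad c'=\sqrt{\rho/2}\,/\pi. \tag{5}
$$

*Step 3: the times outside $\mathcal T_q$.* Fix $k_0$, independent of $q$, with $c\kappa^{k_0}\le1/(8b)$. By compactness and admissibility of $\theta^\star$, we have $y(t,\theta)/t\in U$ on $[0,\pi k_0]$. We now verify the hypothesis of (4) for every $k\ge k_0$ other than $q$. Note that a fraction with odd denominator $b'$ has $D_k\ge1/(2b')$ for all $k$.

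*Case (a): $k_0\le k\le q/2$.* Comparing $\theta$ with $\theta^\star$,
$$
D_k(\theta)\ge\frac1{2b}-\frac k{2bq}-k\beta\ge\frac1{8b}\ge c\kappa^k .
$$

*Case (b): $q/2<k\le q^3$ and $q\nmid k$.* Here $q\nmid kl$, so $D_k(\theta_0)\ge1/(2q)$. Hence
$$
D_k(\theta)\ge\frac1{2q}-q^3\beta\ge\frac1{4q}\ge c\kappa^{q/2}\ge c\kappa^k .
$$

*Case (c): $2q\le k\le q^3$ and $q\mid k$.* Here $k\theta_0\in\frac12\mathbb Z$ and $k\beta\le1/4$. Hence, by (5),
$$
D_k(\theta)\ge k\beta\ge c'\kappa^q\ge c\kappa^{2q}\ge c\kappa^k .
$$

*Case (d): $k>q^3$.* The denominator of $\theta$ gives $D_k(\theta)\ge\frac12\,3^{-q^2}\ge c\kappa^{q^3}\ge c\kappa^k$.

*Step 4: the window $\mathcal T_q$.* If $e^{\alpha t}p(t,\theta)\ge M$, then $y(t,\theta)\in U$ by the choice of $M$. At the other times of $\mathcal T_q$ we have $\sin^2t<Me^{-\alpha t}$. Uniformly over these times, $t-\pi q\to0$ and therefore $G(\omega t)\to G(\psi)$. Write
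$$
e^{\alpha t}y(t,\theta)=\big[\mu_q(\theta)v+G(\omega t)\big]+\big[e^{\alpha t}p(t,\theta)-\mu_q(\theta)\big]v .
$$
The first term tends uniformly to $z$, so it lies in $U$. The second is a nonnegative multiple of $v$. Their sum lies in $U$, and $\theta$ is admissible.

Finally, since $\mu_q(\theta)<M$, a time attaining $\mu_q(\theta)$ is among those just considered. At that time the second term vanishes, so $e^{\alpha t}y(t,\theta)\to z$. ∎

**Lemma 4.** *Suppose that $1$ is admissible. Let $\Theta\subset(0,2)$ be a neighborhood of $1$, and let $O_1,O_2,\dots$ be open sets, each meeting $Z$. There is $\theta\in\Theta$ such that the curve $t\mapsto e^{\alpha t}y(t,\theta)$, $t\ge0$, stays in $\overline U$ and meets every $O_i$. If the list is finite, $\theta$ can be taken admissible.*

*Proof.* We build nested compact intervals $\Theta_i\subseteq\Theta$ of positive length with admissible midpoints, starting with $\Theta_0$ centered at $1$. By Lemma 3, the interior of $\Theta_{i-1}$ contains an admissible number whose curve meets $O_i$. Meeting $O_i$ is an open condition on $\theta$. It therefore holds throughout an interval $\Theta_i\subseteq\Theta_{i-1}$ of length at most $2^{-i}$ centered at that number.

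For a finite list, take the last midpoint. Otherwise, take the common point of the intervals. It is a limit of admissible numbers, so $y(t,\theta)\in\overline U$ for each $t$. ∎

## V. Reachable cones of a node subset

### A. Every cone arises with $2d+1$ nodes

To use only $2d+1$ nodes we must take $s=d-2$. The $s$ phases then have to supply a dense set of directions in $\mathbb R^{s+1}$. For $s\ge4$, define
$$
w=\Big(1,-1,1,-\tfrac1{s-3},\dots,-\tfrac1{s-3}\Big)\in\mathbb R^s,\qquad
W(\psi)=\Big(\sum_{j=1}^sw_j\cos\psi_j,\ \sin\psi_1,\dots,\sin\psi_s\Big).
$$
The weights sum to zero, so $W(0)=0$.

**Lemma 5.** *Let $s\ge4$, $\xi\in\mathbb R\setminus\{0\}$ and $\eta\in\mathbb R^s\setminus\{0\}$. There is $\psi$ such that $W(\psi)$ is a positive multiple of $(\xi,\eta)$ and $\cos\psi_1+\cos\psi_2\ge0$.*

*Proof.* Rescale so that $\max_j|\eta_j|=|\eta_k|=1$. Consider the sign vectors $\sigma\in\{\pm1\}^s$ with $\sigma_4=\dots=\sigma_s$ whose first four entries are
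$$
(+,+,+,+),\qquad(+,+,-,-),\qquad(-,+,+,-),\qquad(+,-,-,+).
$$
Each satisfies $\sum_j\sigma_jw_j=0$. Choose one with $\sigma_kw_k\xi<0$ and $\sigma_j=1$ for $j\in\{1,2\}\setminus\{k\}$. The first or third works if $k=1$, the first or fourth if $k=2$, and the first or second if $k\ge3$.

For $\tau\in[0,\pi]$, define $\psi(\tau)$ modulo $2\pi$ by $\sin\psi_j=\eta_j\sin\tau$ for all $j$, together with
$$
\cos\psi_k=\sigma_k\cos\tau,\qquad \cos\psi_j=\sigma_j\sqrt{1-\eta_j^2\sin^2\tau}\quad(j\ne k).
$$
For $j\in\{1,2\}\setminus\{k\}$ we have $\cos\psi_j\ge|\cos\tau|$. Hence $\cos\psi_1+\cos\psi_2\ge0$ for every $\tau$.

The continuous function $\gamma(\tau)=\sum_jw_j\cos\psi_j$ is $O(\tau^2)$ near $0$, and $\gamma(\pi)=-2\sigma_kw_k$ has the sign of $\xi$. Thus $\gamma(\tau)/\sin\tau$ tends to $0$ at $0$ and to $\operatorname{sgn}(\xi)\infty$ at $\pi$. It equals $\xi$ at some $\tau\in(0,\pi)$, and there $W(\psi)=(\sin\tau)(\xi,\eta)$. ∎

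**Theorem 1.** *Let $d\ge6$, $n=2d+1$ and $B=e_n$.*

*(i) For every open convex cone $U\subseteq\mathbb R^d$, there is a stable $A\in\mathbb R^{n\times n}$ such that $\mathcal R_{[d]}=U\cup\{0\}$.*

*(ii) Fix an open half-space $H$ whose boundary contains the origin, and an open convex cone $U_0\subseteq H$. The matrices for all the cones with $U_0\subseteq U\subseteq H$ can be chosen to differ only in the entry $(n-1,n)$.*

*Proof.* Suppose first that $U=\mathbb R^d$. Stack the functions $\sin jt$ for $j\in[d]$, then $\cos jt-1$ for $j\in[d]$, and then $1$. Their span is closed under differentiation and the initial value is $e_n$, so this vector equals $e^{At}e_n$ for a matrix $A$ with spectrum on the imaginary axis. A nontrivial combination of the functions $\sin jt$ has mean zero and therefore changes sign. Hence $\mathcal K_{[d]}=\mathbb R^d$, and $A-I$ is as required.

All other cones are covered by (ii), which we now prove. Use coordinates on $\mathbb R^d$ in which $H=\{x_1>0\}$ and $v=(1,0,\dots,0)\in U_0$. This is harmless, since the form of (2) is preserved by linear changes of coordinates. Take $s=d-2$, $\alpha=1$ and
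$$
G(\psi)=\Big(-\tfrac12(\cos\psi_1+\cos\psi_2),\ \delta W(\psi)\Big),\qquad\delta>0.
$$
Then $G(0)=-v$. By Lemma 5 the values of $G$ span $\mathbb R^d$, so Section IV applies, with $2s+5=2d+1$.

Let $\Lambda$ be such that $\|W(\omega t)\|\le\Lambda t$ for $t\ge0$. The first coordinate of $y(t,1)$ is at least $1-e^{-t}\ge te^{-t}$. The remaining coordinates form a vector of norm at most $\delta\Lambda te^{-t}$. For a small $\delta$, independent of $U$, we therefore have $y(t,1)/t\in U_0$ for all $t\ge0$. Thus $1$ is admissible.

Consider $x=(x_1,\xi,\eta)\in U$ with $\xi\ne0$ and $\eta\ne0$. Lemma 5 gives $\psi$ and $\lambda>0$ with $\delta W(\psi)=\lambda(\xi,\eta)$ and $\cos\psi_1+\cos\psi_2\ge0$. Then
$$
\lambda x=\rho v+G(\psi),\qquad \rho=\lambda x_1+\tfrac12(\cos\psi_1+\cos\psi_2)>0 .
$$
So $\lambda x\in Z$, and the positive multiples of targets are dense in $U$.

Apply Lemma 4 to the open balls with rational center and radius that meet $Z$. For the resulting $\theta$, the closed convex cone generated by $y(\cdot,\theta)$ lies in $\overline U$ and contains $Z$. It therefore equals $\overline U$. By Lemmas 1 and 2, the stable matrix $A(\theta)-I$ has $\mathcal R_{[d]}=U\cup\{0\}$. Only $\theta$ depends on $U$. ∎

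### B. Fewer nodes do not suffice

Let $r(A)$ be the dimension over $\mathbb Q$ of the span of the imaginary parts of the eigenvalues of $A$. The idea of the lower bound is that, when $r(A)<d$, a strictly convex part of the boundary of the reachable cone must locally satisfy an algebraic differential equation of first order. We choose a boundary that satisfies none.

For $d\ge4$, put $h=d-2$ and define
$$
f(\xi)=\sum_{j=1}^h\big(e^{\xi_j}+e^{\sqrt2\,\xi_j}\big),\qquad
\Omega=\{(\xi,\zeta)\in\mathbb R^h\times\mathbb R:\ \zeta>f(\xi),\ \|(\xi,\zeta)\|<2d\}.
$$
The set $\Omega$ is open, bounded and convex, and it is nonempty because $f(0)=2d-4$. Let
$$
U_\star=\{\lambda(1,\chi):\lambda>0,\ \chi\in\Omega\}\subset\mathbb R^d .
$$

**Theorem 2.** *Let $d\ge4$. If a network (1) with nonnegative inputs and any real input matrix $B$ has $\mathcal K_{[d]}=\overline{U_\star}$, then $r(A)\ge d$ and $A$ has a real eigenvalue. In particular, $n\ge2d+1$.*

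*Proof.* Let $\Gamma\subset\partial\Omega$ be the part of the graph of $f$ inside the open ball of radius $2d$. For $a=(\xi,f(\xi))\in\Gamma$, set
$$
\ell_a(\chi)=(-\nabla f(\xi),1)\cdot(\chi-a).
$$
By strict convexity of $f$, this affine function is nonnegative on $\overline\Omega$ and vanishes there only at $a$.

*Step 1: one response accumulates on a piece of $\Gamma$.* Discard the columns of $C_{[d]}e^{At}B$ that vanish identically. Each remaining column lies in $\overline{U_\star}$, so it has the form $y_0(t)(1,\chi(t))$, with $y_0\ge0$, $y_0\not\equiv0$ and $\chi(t)\in\overline\Omega$. The entries of $\chi$ are meromorphic and bounded on $[0,\infty)$, hence analytic there.

Every $a\in\Gamma$ lies in the closure of the union of these curves $\chi$. Otherwise $\ell_a\ge\varepsilon>0$ on all of them. Homogenizing this inequality would give a linear inequality valid on $\mathcal K_{[d]}$ and false at $(1,a)$.

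Since $h\ge2$, the curves project to a null set of $\xi$-space. Therefore a dense subset of $\Gamma$ consists of limit points of the curves as $t\to\infty$. The finitely many limit sets are closed, so they cover $\Gamma$, and one of them contains a nonempty relatively open set $\Gamma'\subseteq\Gamma$. From now on $\chi$ is the corresponding curve. It is not constant.

*Step 2: tangency.* Fix $a=(\xi,f(\xi))\in\Gamma'$. As $t\to\infty$, the function $\ell_a(\chi(t))$ has lower limit $0$. Its upper limit is positive, because $\Gamma'$ contains other points. Hence it has local minimizers $t_i\to\infty$ at which its value tends to $0$. By compactness of $\overline\Omega$,
$$
\chi(t_i)\to a,\qquad (-\nabla f(\xi),1)\cdot\dot\chi(t_i)=0. \tag{6}
$$

*Step 3: an algebraic relation.* Suppose that $r=r(A)\le d-1=h+1$. Let $\mathcal E$ be the ring of finite real linear combinations of the functions $t^je^{\lambda t}$, with $j\ge0$ an integer and $\lambda$ real. Let $\beta_1,\dots,\beta_r$ be a $\mathbb Z$-basis of the additive group generated by the imaginary parts of the eigenvalues. Let $\mathcal F$ be the field of meromorphic functions generated by $\mathcal E$ and all $\cos\beta_jt$, $\sin\beta_jt$. It contains the entries of $\chi$ and $\dot\chi$, and its transcendence degree over the fraction field of $\mathcal E$ is at most $r$.

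Adjoin indeterminates $\nu=(\nu_1,\dots,\nu_h)$ and put
$$
g=\dot\chi_{h+1}-\sum_{j=1}^h\nu_j\dot\chi_j .
$$
This element is nonzero, because $\chi$ is not constant. The field $\mathcal F(\nu)$ has transcendence degree at most $2h+1$ over the fraction field of $\mathcal E$. Hence its $2h+2$ elements $\chi_1,\dots,\chi_{h+1},\nu_1,\dots,\nu_h,g$ satisfy
$$
Q(\chi,\nu,g)=0 \tag{7}
$$
for a nonzero polynomial $Q$ with coefficients in $\mathcal E$. As $g\ne0$, we may divide by a power of the last variable and assume that $Q(X,Y,0)\ne0$. Expand
$$
Q(X,Y,0)=\sum_{j,\lambda}t^je^{\lambda t}Q_{j,\lambda}(X,Y)
$$
with real polynomials $Q_{j,\lambda}$. Among the nonzero ones, let $Q_\star$ be the one whose factor $t^je^{\lambda t}$ grows fastest.

Identity (7) is polynomial in $\nu$ with coefficients analytic on $[0,\infty)$. We can thus evaluate it at $t=t_i$ and $\nu=\nabla f(\xi)$, where $g=0$ by (6). Dividing by the fastest factor and letting $i\to\infty$ gives
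$$
Q_\star\big(\xi,f(\xi),\nabla f(\xi)\big)=0. \tag{8}
$$
The polynomial $Q_\star$ does not depend on $a$, so (8) holds on a nonempty open set of $\xi$.

On such a set, the $3h$ functions $\xi_j$, $e^{\xi_j}$, $e^{\sqrt2\xi_j}$ are algebraically independent over $\mathbb R$. Indeed, since $\sqrt2$ is irrational, distinct monomials in them are distinct functions of the form $\xi^ke^{\lambda\cdot\xi}$, and these are linearly independent.

Moreover, $f,\partial_1f,\dots,\partial_hf$ are linearly independent linear forms in the $2h$ exponentials. A relation $c_0f+\sum_jc_j\partial_jf=0$ forces $c_0+c_j=c_0+\sqrt2c_j=0$ for all $j$, so all coefficients vanish. Consequently the entries of $(\xi,f,\nabla f)$ are algebraically independent, which contradicts (8). Hence $r(A)\ge d$, and $A$ has at least $2d$ nonreal eigenvalues.

*Step 4: a real eigenvalue.* This step is classical, see [2], [16]. Write $y_0(t)=t^je^{\lambda t}(\gamma(t)+o(1))$, where $\gamma$ is a nonzero real trigonometric sum. If $A$ had no real eigenvalue, $\gamma$ would have time average zero. Since $y_0\ge0$, the negative part of $\gamma$ tends to zero. Then $|\gamma|$, and hence $\gamma^2$, would have time average zero. This is impossible for a nonzero trigonometric sum. ∎

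**Corollary 1.** *For every $d\ge6$, we have $n^\star(d)=2d+1$.*

*Proof.* Theorem 1 gives the upper bound and Theorem 2 the lower bound. ∎

**Remark 2.** For $d\ge6$, additional inputs therefore save no node in the worst case. Theorem 2 also shows that oscillations are indispensable: no network with real spectrum, of any size, generates $U_\star$. For $d\le5$, applying Theorem 1 to $U\times\mathbb R_{>0}^{6-d}$ gives $n^\star(d)\le13$. We do not determine the exact value in these dimensions.

## VI. Families of controllable node subsets

To prescribe the controllable subsets, it is enough to prescribe finitely many sign patterns of the response. One oscillator can then serve two nodes, and the number of auxiliary nodes becomes bounded.

**Theorem 3.** *Let $d\ge1$, $n=2\lceil d/2\rceil+5\le d+6$ and $B=e_n$.*

*(i) There is a stable rational matrix $A_d$ with the following property. For every hereditary family $\Delta$ on $[d]$, there are rational numbers $\delta$ arbitrarily close to $0$ such that, for $A=A_d+\delta\,e_{n-1}e_n^{\mathrm T}$, the unilaterally controllable subsets of $[d]$ are exactly the members of $\Delta$.*

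*(ii) For every hereditary family $\Delta$ on $[d]$, there is a nonempty open set of stable matrices in $\mathbb R^{n\times n}$ for which the unilaterally controllable subsets of the whole node set $[n]$ are exactly the members of $\Delta$.*

*Proof.* *Statement (i).* Take $s=\lceil d/2\rceil$, $\alpha=\omega_s^2+1$ and
$$
G_{2j-1}(\psi)=-\cos\psi_j-\omega_j\sin\psi_j,\qquad G_{2j}(\psi)=-\cos\psi_j+\omega_j\sin\psi_j ,
$$
omitting $G_{d+1}$ when $d$ is odd. The vectors $g_j,h_j$ are rational and span $\mathbb R^d$, and $v=(1,\dots,1)$. Set $A_d=A(1)-I$. Given $\Delta$, define
$$
U=\Big\{x\in\mathbb R^d:\ \sum_{i\in N}x_i>0\ \text{ for every }N\subseteq[d]\text{ with }N\notin\Delta\Big\}.
$$
This open convex cone contains the positive orthant. Every coordinate of $y(t,1)$ is at least $1-e^{-\alpha t}(1+\omega_s^2t)\ge te^{-\alpha t}$, so $1$ is admissible.

At $\psi_j=0$, $\pi$, $2\arctan\omega_j$ and $-2\arctan\omega_j$, the pair $(G_{2j-1},G_{2j})$ takes the values
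$$
(-1,-1),\qquad(1,1),\qquad(-1,b_j),\qquad(b_j,-1),\qquad b_j=\frac{3\omega_j^2-1}{\omega_j^2+1}\ge1 .
$$
For each $F\subseteq[d]$, we can therefore choose $\psi^F$ so that $G(\psi^F)$ equals $-1$ on $F$ and is at least $1$ elsewhere. The vector
$$
z^F=\Big(1-\frac1{2d}\Big)v+G(\psi^F)
$$
equals $-1/(2d)$ on $F$ and exceeds $1$ elsewhere. If $F\in\Delta$ and $N\notin\Delta$, then $N\not\subseteq F$, so $\sum_{i\in N}z_i^F>1/2$. Thus $z^F\in Z$ for all $F\in\Delta$.

Let $O_F$ be the open orthant whose negative coordinates are those in $F$. Lemma 4 gives an admissible $\theta$, as close to $1$ as desired, such that $y(\cdot,\theta)$ meets $O_F$ for every $F\in\Delta$. Put $\delta=4(\theta^2-1)$.

If $S\in\Delta$, then all its subsets are in $\Delta$, and the projection of $y$ on $S$ meets every open orthant of $\mathbb R^{|S|}$. No nonzero linear functional is nonnegative on this projection, so $\mathcal K_S=\mathbb R^{|S|}$. If $S\subseteq[d]$ is not in $\Delta$, then $\sum_{i\in S}x_i\ge0$ on $\mathcal K_S$. Lemma 1(ii) completes the proof of (i).

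*Statement (ii).* Keep this $\theta$ and the notation $J,L,\varphi$ of Lemma 2. We add damping and choose the auxiliary coordinates differently. For $\varepsilon>0$, let $J_\varepsilon=J(\theta)-\varepsilon\operatorname{diag}(0,1,\dots,1)$ and $\varphi_\varepsilon(t)=e^{J_\varepsilon t}\varphi(0)$. The first row and column of $J(\theta)$ vanish, so
$$
L\varphi_\varepsilon(t)=(1-e^{-\varepsilon t})v+e^{-\varepsilon t}y(t,\theta).
$$
Fix $\varepsilon$ so small that this curve still meets every $O_F$, $F\in\Delta$. The function
$$
\Phi(t)=(1+1/t)\big(\varphi_\varepsilon(t)-\varphi(0)\big)
$$
extends continuously to the compact interval $[0,\infty]$. By admissibility, and since $L\Phi(\infty)=v$, we have $L\Phi(t)\in U$ on all of $[0,\infty]$.

Consider the row vectors $\ell$ with $\ell\varphi(0)=0$ and $\ell\Phi>0$ on $[0,\infty]$. They form a relatively open subset of the hyperplane $\ell\varphi(0)=0$. This subset is nonempty: it contains the row with $\ell\varphi_\varepsilon(t)=1-e^{-(\alpha+\varepsilon)t}\cos\omega_1t$. Such rows therefore span the hyperplane. Use them to extend the rows of $L$ to a basis of the hyperplane, and append $e_1^{\mathrm T}$. The resulting matrix $\tilde T$ is invertible and $\tilde T\varphi(0)=e_n$. Let $\tilde A=\tilde TJ_\varepsilon\tilde T^{-1}$.

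The eigenvalue $0$ of $\tilde A$ is simple, and all the others have real part at most $-\varepsilon$. Each $A$ in a small neighborhood of $\tilde A$ thus has a simple dominant real eigenvalue $\lambda_A$. Both $\lambda_A$ and its spectral projector depend continuously on $A$, and $e^{-\lambda_At}e^{At}$ converges to that projector uniformly on the neighborhood. Hence
$$
\Psi(A,t)=e^{-\lambda_At}\operatorname{diag}\big(1+\tfrac1t,\dots,1+\tfrac1t,1\big)\,e^{At}e_n
$$
extends to a jointly continuous function of $A$ and $t\in[0,\infty]$.

For $A=\tilde A$, its values lie in the open set $U\times\mathbb R_{>0}^{n-d}$. By compactness, the same holds for all $A$ close to $\tilde A$. For these matrices, each auxiliary node has a nonnegative impulse response and belongs to no controllable subset. The subsets of $[d]$ outside $\Delta$ remain uncontrollable. The members of $\Delta$ remain controllable, because meeting finitely many open orthants is an open condition on $A$. Subtracting $I$ from the matrices of a small enough neighborhood makes them stable. ∎

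With unconstrained inputs, $n$ controllability tests find a largest controllable subset: scan the nodes and keep each one whose addition preserves controllability. With a unilateral input, the situation is entirely different.

**Corollary 2.** *Let $n$ and $B$ be as in Theorem 3, and let $0\le k<\lfloor d/2\rfloor$ be an integer. Suppose that a deterministic procedure accesses the network only by testing node subsets for unilateral controllability, makes fewer than $2^k$ tests, and always returns a controllable subset. Then on some stable network it returns at most $k$ nodes, although a subset of $\lfloor d/2\rfloor$ nodes is controllable.*

*Proof.* Theorem 3(ii) lets us use the usual adversary argument for independence systems, cf. [17]. Run the procedure on a network whose family $\Delta_0$ consists of the subsets of $[d]$ with at most $k$ elements. A tested set with more than $k$ elements is contained in at most a fraction $2^{-k-1}$ of the sets $F\subseteq[d]$ of size $\lfloor d/2\rfloor$. Hence some such $F$ contains none of these tested sets. On a network whose family consists of $\Delta_0$ and all subsets of $F$, the procedure receives the same answers and returns the same set. ∎

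In particular, polynomially many tests guarantee only $O(\log n)$ nodes in networks where about $n/2$ are controllable. No complexity assumption is involved. The corollary does not concern algorithms that read the entries of $A$.

**Remark 3.** The heuristic of [4] is built on two indicators: the dimension of the largest reachable subspace, and the controllability of single nodes. In the networks of Theorem 3(ii), every nonzero reachable state has $x_n>0$, so the first indicator is zero. Now take for $\Delta$ either the subsets of $[d]$ with at most one element or all subsets of $[d]$. Both indicators are the same in the two cases. Yet, for the input $B=e_n$, the largest controllable subsets have sizes $1$ and $d\ge n-6$.

### A sample network

For even $d$, the network of Theorem 3(i) can be written explicitly. Call the five auxiliary states $z_1,\dots,z_5$, put $\alpha=\omega_{d/2}^2+1$, and abbreviate
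$$
P=z_5+\tfrac12(z_1+z_3),\qquad X_j=P-\tfrac12(x_{2j-1}+x_{2j}),\qquad Y_j=\tfrac12(x_{2j}-x_{2j-1}).
$$
Before the stabilizing shift, the dynamics are
$$
\begin{aligned}
&\dot z_1=2z_2,\qquad \dot z_2=2(z_3+z_5-z_1),\qquad \dot z_3=z_4,\\
&\dot z_4=(4+\delta)z_5,\qquad \dot z_5=-z_4+u,\\
&\dot x_{2j-1}=z_2-\tfrac12z_4+\alpha(P-x_{2j-1})+Y_j-\omega_j^2X_j,\\
&\dot x_{2j}=z_2-\tfrac12z_4+\alpha(P-x_{2j})+Y_j+\omega_j^2X_j ,
\end{aligned}
$$
for $j=1,\dots,d/2$. With $4\theta^2=4+\delta$, the impulse response has
$$
z=(1-\cos2t,\ \sin2t,\ 1-\cos2\theta t,\ 2\theta\sin2\theta t,\ \cos2\theta t),
$$
and $P=p$, $x_{[d]}=y$. For $\delta=0$, none of the nodes $1,\dots,d$ is unilaterally controllable. As $\delta$ ranges over any open interval around $0$, every hereditary family on these nodes appears.

## VII. Conclusions

We have determined how far a general structure theory of partial unilateral controllability can go. For $d\ge6$, every open convex cone of $\mathbb R^d$ is, up to the origin, the reachable set of $d$ nodes under one input, and exactly $2d+1$ nodes are needed in the worst case. Every hereditary family is a family of controllable subsets, at the price of at most six auxiliary nodes. Stronger structural results must therefore restrict the network, for instance through its spectrum.

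The constructions use finely tuned weights and very long time horizons, and we give no bound on the control energy. It remains open which families occur in small networks with real spectrum, and whether the number of auxiliary nodes in Theorem 3 can be reduced.
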